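# 有向网络上分布式梯度优化的时延裕度与状态维数

Claude

*Autonomous unpublished manuscript*

**摘要:** 考虑强连通有向图上一致性项含公共时延的连续时间分布式梯度控制器. 本文研究对所有极小点集非空有界的可微凸函数, 以及所有趋于零且积分发散的非负增益(不要求单调)都适用的时延裕度. 一维时, 裕度与最大度的倒数同阶. 二维时, 裕度为正, 但受左特征向量最小分量的限制. 三维及以上时, 裕度为零.

# Delay margin and state dimension in distributed gradient optimization over directed networks

**Abstract:** We ask whether the delay tolerated by a distributed optimization algorithm can depend on the dimension $n$ of the decision variable. The algorithm is the continuous-time gradient controller on a strongly connected digraph, with a common delay in its consensus term. Its delay margin is taken over all differentiable convex costs with nonempty bounded minimizer sets, and over all nonnegative, vanishing, nonintegrable gains, monotone or not. For $n=1$ the margin has the order of the reciprocal of the largest degree. For $n=2$ it is positive on every graph, but it is limited by the smallest entry of the left null vector of the Laplacian, and can be exponentially small on graphs of largest degree two. For $n\ge3$ it is zero on every graph, even for strongly convex costs with a common minimizer and gains of size $O(1/t)$.

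**Key words:** delay margin; distributed optimization; unbalanced directed network; unbounded gradient; critical dimension

## 1 Introduction

In the distributed gradient method, each agent averages with its neighbors and descends its own cost with a vanishing gain [2]. The classical analysis assumes bounded gradients. In continuous time and without delay, bounded sets of local minimizers can replace this assumption [3].

Delays have been treated for constrained problems or under gradient bounds [4, 5], and by passivity for algorithms with additional states [6]. For consensus alone, exact margins are known on undirected graphs [7, 8]. Those margins cannot depend on the state dimension, because the coordinates decouple. The divergence examples of [9, 10] concern discrete-time methods without a global Lipschitz condition, and involve no delay.

Yang, Pan, Zhang and Chen [1] combined a time-varying delay, an unbalanced digraph and unbounded gradients, with a gain that need only vanish and be nonintegrable. They proposed a delay bound that does not involve the dimension. But an unbounded gradient is not a small perturbation, even when the gain is small, and it couples the coordinates. This raises our question: *how does the tolerable delay depend on the dimension?*

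The answer comes from the following mechanism. A pulse of the gain can turn an agent about the minimizer with almost no loss of distance. If one group of agents overtakes another within one delay interval, the stale consensus term pushes the network outward. To repeat this, the same convex costs must turn the agents back. On a line there is no room to turn. In the plane, some agent must stay behind to pull the others back, at a price proportional to its weight. In space, the return is free.

Compared with the work above, there are three contributions.

1. For $n=1$, the order of the margin is determined on every graph, and imbalance plays no role.
2. For $n=2$, the margin is proved positive. The upper and lower bounds match in order on complete graphs, regular expanders and an exponentially unbalanced family.
3. For $n\ge3$, no positive delay bound exists. In particular, Theorem 1 of [1] fails in these dimensions.

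We know of no earlier result in which such a margin depends on the dimension. We use the length bound for self-contracted curves from [11]. Building convex counterexamples from nested sets is an established method (see [12]), as is turning a vector by many small projections (see [13]).

Sec. 2 sets up the problem. Sec. 3 states and proves the results. Sec. 4 evaluates them on examples, and Sec. 5 concludes.

## 2 Notations and preliminaries

The Euclidean norm and product are $|u|$ and $u\cdot v$. The letters $c,C$ denote positive absolute constants that may change from line to line.

The graph has $N\ge2$ agents and weights $a_{ij}\ge0$, with $a_{ii}=0$. Its Laplacian is $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$, and $l_{ii}=\sum_ja_{ij}$ is the degree of agent $i$.

**Assumption 1** The graph is strongly connected.

Let $p>0$ satisfy $p^{\mathrm T}L=0$ and $\sum_ip_i=1$. Put
$$p_{\min}=\min_ip_i,\qquad \Delta=\max_il_{ii},\qquad \bar\Delta=\sum_ip_il_{ii}.$$
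For $x,y\in(\mathbb R^n)^N$, let $\langle x,y\rangle=\sum_ip_ix_i\cdot y_i$, with norm $\|\cdot\|$. Write $u\mathbf 1=(u,\dots,u)$ and
$$\bar x=\sum_ip_ix_i,\qquad \delta(x)=\max_{i,j}|x_i-x_j|,\qquad \mathcal E(x)=\langle x,Lx\rangle=\frac12\sum_{i,j}p_ia_{ij}|x_i-x_j|^2 .$$
Let $\mathcal R$ be the least number such that $\delta^2\le\mathcal R\mathcal E$. It is the largest effective resistance for the conductances $(p_ia_{ij}+p_ja_{ji})/2$, and does not depend on $n$. Testing on the indicator of one agent gives $\mathcal R\ge1/\Delta$.

The closed loop of [1] is
$$\dot x_i(t)=-(Lx)_i(t-\tau(t))-\frac{\alpha(t)}{p_i}\nabla f_i(x_i(t)),\qquad x_i\in\mathbb R^n. \tag{1}$$

**Assumption 2** Each $f_i$ is convex and differentiable, with a nonempty bounded set of minimizers.

**Assumption 3** The gain $\alpha\ge0$ is continuous, tends to zero, and has $\int_0^\infty\alpha=\infty$.

The $f_i$ are then coercive, so $f=\sum_if_i$ has a nonempty compact minimizer set $X$. The gradients are continuous and monotone. Hence (1) has a unique global solution for every bounded continuous delay and every continuous history.

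**Definition 1** The *delay margin* $d_n^*$ is the supremum of the numbers $d\ge0$ with the following property. For all costs and gains satisfying Assumptions 2–3, and all continuous delays $0\le\tau(t)\le d$, every solution of (1) has $\delta(x)\to0$ and $\operatorname{dist}(\bar x,X)\to0$.

**Lemma 1** (standard linear theory [7, 14]) Let $\tau_c=\min(\pi/2-|\arg\lambda|)/|\lambda|>0$, where $\lambda$ runs over the nonzero eigenvalues of $L$. For a constant delay, the protocol
$$\dot x(t)=-Lx(t-\tau) \tag{2}$$
preserves $\bar x$. If $\tau<\tau_c$, its solutions tend to $\bar x\mathbf 1$, uniformly over bounded sets of histories. If $\tau=\tau_c$, it has a nonzero periodic solution with $\bar x=0$.

When the costs vanish on the unit ball, a small multiple of this periodic solution solves (1). Also, any counterexample can be padded with a zero coordinate carrying a quadratic cost. Therefore
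$$d_{n+1}^*\le d_n^*\le\tau_c. \tag{3}$$

**Lemma 2** ([11, Theorem 1.3]) Let $\gamma:[a,b]\to\mathbb R^2$ be continuous and *self-contracted*: for each $t'$, the function $|\gamma(t)-\gamma(t')|$ is nonincreasing on $t\le t'$. Then $\gamma$ has length at most $C|\gamma(b)-\gamma(a)|$.

**Lemma 3** If a real function satisfies $\dot v=h-g$ on $[a,b]$, then
$$|v(b)-v(a)|^2\le4\Big(\int_a^b|h|\Big)^2+16\int_a^b|gv|.$$

**Proof** Let $r=|v(b)-v(a)|>0$. The function travels a distance at least $r/2$ in the region $|v|\ge r/4$. Hence $r/2\le\int|h|+(4/r)\int|gv|$. Multiply by $2r$ and use $2r\int|h|\le r^2/2+2(\int|h|)^2$. ∎

**Lemma 4** If $\Delta=1$, then $\|Ly\|^2\le2\mathcal E(y)$ and
$$\langle x,Ly\rangle\ge\tfrac18\big(\mathcal E(x)+\mathcal E(y)\big)-\tfrac32\|x-y\|^2 .$$

**Proof** The first bound is Cauchy–Schwarz. It gives $\langle x,Ly\rangle\ge\frac12\mathcal E(y)-\|x-y\|^2$. Since $\mathcal E\le2\|\cdot\|^2$, we also have $\mathcal E(x)\le2\mathcal E(y)+4\|x-y\|^2$. Combine these two inequalities. ∎

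## 3 Main results

**Theorem 1** There is an absolute constant $c>0$ such that, on every graph satisfying Assumption 1,
$$\frac c\Delta\le d_1^*\le\frac{\pi}{2\Delta},\qquad \frac{c}{\Delta^2\mathcal R}\le d_2^*\le\frac{16\,p_{\min}}{\bar\Delta},\qquad d_n^*=0\quad(n\ge3).$$

The last assertion holds in a stronger form.

**Theorem 2** Let Assumption 1 hold, let $n\ge3$, and fix a constant delay $0<\tau<\tau_c$. There are costs and a gain with the following properties.

- Each $f_i$ is strongly convex and is minimized at $0$. Its gradient is locally Lipschitz and of size $O(|x|\log(2+|x|))$.
- The gain is smooth, satisfies Assumption 3, and is $O(1/t)$. It is not monotone.
- A solution of (1) with a constant history in consensus grows exponentially along a sequence of equally spaced times.

**Remark 1** On a strongly connected unbalanced graph, these data satisfy the assumptions of [1] for every sufficiently small $\tau>0$. The argument of [1] breaks at its Lemma 6. The matrix there has the diagonal block $L^{\mathrm T}L$, so it cannot be negative definite.

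### 3.1 Reduction of the lower bounds, and the scalar case

In Secs. 3.1–3.2 we rescale time so that $\Delta=1$, and hence $\mathcal R\ge1$. We must prove convergence for $d\le c$ when $n=1$, and for $d\le c/\mathcal R$ when $n=2$. Write $y(t)=x(t-\tau(t))$ and $q=\|x-y\|$.

**Lemma 5** If $d\le1/6$, every bounded solution has $\delta(x)\to0$ and $\operatorname{dist}(\bar x,X)\to0$.

**Proof** The disagreement $\xi=x-\bar x\mathbf 1$ satisfies $\dot\xi=-Ly+o(1)$. Put
$$V=\tfrac12\|\xi\|^2+2d\int_{t-d}^t(s-t+d)\|\dot\xi(s)\|^2ds .$$
Apply Lemma 4 to $\xi(t)$ and $\xi(t-\tau(t))$, and use $\|\dot\xi\|^2\le2\mathcal E(y)+o(1)$. For some $\kappa>0$,
$$\dot V\le-\tfrac18\mathcal E(\xi)-\tfrac d2\int_{t-d}^t\|\dot\xi\|^2+o(1)\le-\kappa V+o(1).$$
Thus $\xi\to0$.

By convexity and continuity of the gradients, $U=\frac12\operatorname{dist}^2(\bar x,X)$ now satisfies $\dot U\le-\alpha\,(f(\bar x)-\min f-o(1))$. So for each $\varepsilon>0$ there is $\gamma>0$ such that $\dot U\le-\gamma\alpha$ whenever $U\ge\varepsilon$ and $t$ is large. Since $\int\alpha=\infty$, we get $U\to0$. ∎

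It remains to exclude an unbounded solution. Suppose one exists. For large $R$, let $t_1$ be the first time at which $\|x\|=2R$, and let $t_0$ be the last earlier time at which $\|x\|=R$. Put $I=[t_0,t_1]$.

Let $M=\max_if_i(0)$. Choose a convex $C^1$ function $\chi$ that vanishes on $(-\infty,M]$ and has slope one on $[M+1,\infty)$. Then $\nabla f_i-\nabla(\chi\circ f_i)$ has compact support. Replace $x$ by $x/R$, and set $F_i(u)=\chi(f_i(Ru))/R^2$. These functions are convex and nonnegative, and $F_i(0)=0$. On $I$ we have $1\le\|x\|\le2$, $q\le4$, and
$$\dot x=h-g,\qquad g_i=\alpha\nabla F_i(x_i)/p_i,\qquad h=-Ly+b .$$

The remainder $b_i$ is $O(1/R)$ and vanishes unless $|x_i|=O(1/R)$. So wherever $b\ne0$, we have $\delta(x)\ge1/2$ and $\mathcal E(x)\ge1/(4\mathcal R)$. Fix $R$ so large that, on $I$,
$$\max_i|b_i|\le\tfrac1{80}\min\{\mathcal E(x),\mathcal E(x)^{1/2}\}.$$

Convexity gives $p_i\,g_i\cdot x_i\ge\alpha F_i(x_i)\ge0$. Define the dissipation and its integral by
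$$D=\mathcal E(x)+\mathcal E(y)+\langle g,x\rangle,\qquad \Gamma=\int_ID .$$
Using $|(Ly)_i|\le\delta(y)$ and $|\langle x,Ly\rangle|\le\delta(x)\|Ly\|$, we obtain
$$\|h\|^2\le4D,\qquad \max_i|h_i|^2\le2\mathcal RD,\qquad \Big|\frac d{dt}\|x\|^2\Big|\le C\mathcal RD. \tag{4}$$
Lemma 4 gives $\frac d{dt}\frac12\|x\|^2\le-\frac1{10}D+\frac32q^2$. Integrating over $I$,
$$\int_Iq^2\ge1+\frac{\Gamma}{15}. \tag{5}$$
We shall contradict (5).

**Proof of the lower bound for $n=1$** Here $|g_ix_i|=g_ix_i$. For $t\ge t_0+d$, Lemma 3 gives
$$q(t)^2\le\int_{t-d}^t\big(4d\|h\|^2+16\langle g,x\rangle\big).$$
Hence $\int_Iq^2\le16d+16(d^2+d)\Gamma$. This contradicts (5) when $d\le1/400$. ∎

### 3.2 The planar lower bound

Let $n=2$, $0<T<1/100$ and $d\le T$. By (5), $I$ has length at least $1/16$. Cut it into windows of length $T$. In the first, third, fifth, … complete windows, choose times $s_0,s_1,s_2,\dots$ at which $\mathcal E(x)$ is at most its window average. Then $T\le s_{k+1}-s_k\le3T$.

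Call $I_k=[s_k,s_{k+1}]$ *step $k$*. Put $u_k=\bar x(s_k)$ and
$$\omega_k=\Big(\delta(x(s_k))+\delta(x(s_{k+1}))+\int_{I_k}\max_i|h_i|\Big)^2+\mathcal R\int_{I_k}D .$$
From (4) and $|\bar x|^2=\|x\|^2-\|x-\bar x\mathbf 1\|^2$,
$$\sum_k\omega_k\le\frac{C\mathcal R\Gamma}{T},\qquad \big||u_{k+1}|^2-|u_k|^2\big|\le C\omega_k,\qquad \int_{I_k}\max_i|b_i|\le\omega_k. \tag{6}$$

The key estimate says that the mean cannot keep moving without dissipation.

**Lemma 6** $\sum_k|u_{k+1}-u_k|^2\le C\big(1+\sum_k\omega_k\big)$.

**Proof** Let $\eta$ be a small absolute constant. In parts (a)–(c), consider a step with $\omega_k\le\eta$. Then $|u_k|,|u_{k+1}|\in[\frac12,2]$. Also $|x_i|\le3$ on $I_k$, because $g_i\cdot x_i\ge0$. Write $F=\sum_iF_i$.

*(a) The level of a step.* Let $w_i^k$ be a point of $x_i(I_k)$ at which $F_i$ is least, and put $\lambda_k=\sum_iF_i(w_i^k)$. On $I_k$ we have $g_i\cdot(x_i-w_i^k)\ge0$. So only $h_i$ can move agent $i$ away from $w_i^k$, and
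$$|w_i^k-u_{k+1}|\le\sqrt{\omega_k}. \tag{7}$$
Next, $\lambda_k\int_{I_k}\alpha\le\int_{I_k}\langle g,x\rangle\le\omega_k$. For any points $z_i$, convexity gives $p_i\,g_i\cdot z_i\le p_i\,g_i\cdot x_i+\alpha F_i(z_i)$. Therefore
$$\sum_iF_i(z_i)\le\lambda_k\quad\Longrightarrow\quad\int_{I_k}\sum_ip_i(g_i\cdot z_i)_+\le2\omega_k. \tag{8}$$

*(b) A planar alternative.* Let $J$ be a closed arc of the unit circle that contains the directions of all $w_i^k$. Let $v$ minimize $F(v/8)$ over $J$. We claim that, for an absolute constant $C_0$,
$$F(v/8)\le\lambda_k\qquad\text{or}\qquad\operatorname{dist}(u_{k+1},\mathbb Rv)\le C_0\sqrt{\omega_k}. \tag{9}$$

Suppose the second inequality fails. Let $\phi$ and $\phi_i$ be the unsigned angles from $v$ to $u_{k+1}$ and to $w_i^k$. If $C_0$ is large, (7) shows that all $w_i^k$ lie on the same side of $\mathbb Rv$, and that $|\phi_i-\phi|\le\frac1{10}\sin\phi$. Choose $j$ with $\phi_j$ least, and let $v'\in J$ be the direction of $w_j^k$. For every $i$,
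$$\frac{v'}8=\frac{\sin\phi_j}{8|w_i^k|\sin\phi_i}\,w_i^k+\frac{\sin(\phi_i-\phi_j)}{\sin\phi_i}\,\frac v8 .$$
Both coefficients lie in $[0,\frac12]$, since $|w_i^k|\ge\frac13$. Use convexity, $F_i\ge0$ and $F_i(0)=0$, and sum over $i$:
$$F(v/8)\le F(v'/8)\le\tfrac12\lambda_k+\tfrac12F(v/8).$$
This proves (9).

*(c) Steps that approach a direction.* For a unit vector $v$, put $m=(u_{k+1}-u_k)\cdot v$. Say that step $k$ *approaches $v$* if
$$c_1|u_{k+1}-u_k|^2\le m+C_1\omega_k. \tag{10}$$
With suitable absolute constants $c_1,C_1$, this holds in each of the following two cases.

*Case 1: $F(v/8)\le\lambda_k$.* Choose coordinates with $v=(1,0)$. By (8), the positive parts of $g_i^{(1)}$ have total weighted integral at most $16\omega_k$. Since $\dot{\bar x}=\sum_ip_i(b_i-g_i)$, it follows that
$$0\le\int_{I_k}\sum_ip_i|g_i^{(1)}|\le m+33\omega_k .$$
In particular, $m^2\le4|m|\le4(m+66\omega_k)$. For the second coordinate,
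$$|g_i^{(2)}x_i^{(2)}|\le g_i\cdot x_i+3|g_i^{(1)}|.$$
Lemma 3 and Jensen's inequality give $|u_{k+1}^{(2)}-u_k^{(2)}|^2\le48m+C\omega_k$. Adding the two bounds proves (10).

*Case 2: $\operatorname{dist}(u_{k+1},\mathbb R_+v)\le C_0\sqrt{\omega_k}$.* Let
$$Z(u)=|u|-u\cdot v=\tfrac12|u|\,\big|u/|u|-v\big|^2 .$$
Then $Z(u_{k+1})\le C\omega_k$. By (6), $m\ge Z(u_k)-C\omega_k$ and $|u_{k+1}-u_k|^2\le C(Z(u_k)+\omega_k)$. Again (10) follows.

*(d) Blocks.* Consider a block of consecutive steps with $\sum\omega_k\le\eta$. We show that $\sum|u_{k+1}-u_k|^2\le C$ over the block. Here $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in all other data. By (6), the radii $|u_k|$ in the block agree up to $o(1)$.

Let $*$ be a step of least level in the block, and let $w$ be the direction of $u_{*+1}$. Let $\psi_k$ be the unsigned angle between $u_k$ and $w$. Applying (8) with $z_i=w_i^*$ gives
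$$\sum_ip_i\big(x_i(s_k)-x_i(s_{k+1})\big)\cdot w_i^*\le2\omega_k+3\sqrt{\omega_k}.$$
Hence $(u_k-u_{k+1})\cdot w\le o(1)$, and every step of the block satisfies
$$\psi_{k+1}\le\psi_k+o(1). \tag{11}$$

Let $v_-$ minimize $F(v/8)$ over the directions at angle at least $90^\circ$ from $w$. Let $v_+$ minimize it over those at angle at most $170^\circ$ from $w$. A step with $\psi_{k+1}\ge120^\circ$ ends far from the ray through $-v_-$. By (b) and (c), it approaches $v_-$.

If $F(v_+/8)\le\lambda_*$, every step approaches $v_+$ by Case 1, and (10) telescopes to the required bound.

Otherwise, (9) for step $*$ gives $v_+=\pm w+o(1)$. The choice of the arc forces the plus sign. By (b) and (c), every step with $\psi_{k+1}\le150^\circ$ then approaches $v_+$.

Let $j$ be the first step with $\psi_{j+1}<120^\circ$, if there is one. It approaches $v_+$, and by induction so does every later step $k$. Indeed, summing (10) over steps $j+1,\dots,k-1$ gives $u_k\cdot v_+\ge u_{j+1}\cdot v_+-C_1\eta$. Thus $\psi_k\le120^\circ+o(1)$, and (11) gives $\psi_{k+1}\le150^\circ$.

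So the block consists of steps approaching $v_-$, followed by steps approaching $v_+$. Inequality (10) telescopes on each part.

*(e) Summation.* Divide all steps greedily into such blocks and single steps with $\omega_k>\eta$. There are at most $1+2\sum_k\omega_k/\eta$ groups, and each contributes at most $C$. ∎

**Proof of the lower bound for $n=2$** For $k\ge1$, solve $\dot{\tilde x}_i=-\alpha\nabla F_i(\tilde x_i)/p_i$ on $[s_{k-1},s_{k+1}]$, starting from $x(s_{k-1})$. Monotonicity of the gradients and (4) give
$$\|x-\tilde x\|\le E_k:=\int_{s_{k-1}}^{s_{k+1}}\|h\|,\qquad \sum_kE_k^2\le CT\Gamma .$$
Each $\tilde x_i$ is self-contracted, because $F_i$ is convex and nonincreasing along it. If $\Lambda_i$ is its length, then
$$\int_{I_k}|\tilde x_i(t)-\tilde x_i(t-\tau(t))|^2dt\le\Lambda_i\int_{I_k}\int_{t-d}^t|\dot{\tilde x}_i|\,ds\,dt\le d\Lambda_i^2 .$$
Lemma 2 now yields
$$\int_{I_k}q^2\le Cd\,\|x(s_{k+1})-x(s_{k-1})\|^2+CTE_k^2 .$$

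We have $\|x(s_{k+1})-x(s_k)\|\le|u_{k+1}-u_k|+\sqrt{\omega_k}$. The steps with $k\ge1$ cover $I$ except for a set of length at most $6T$. By Lemma 6 and (6),
$$\int_Iq^2\le96T+CT^2\Gamma+Cd\,(1+\mathcal R\Gamma/T).$$
Choose $T$ to be a small absolute constant, and then take $d\le c/\mathcal R$. This contradicts (5). Undoing the time scaling gives $d_2^*\ge c/(\Delta^2\mathcal R)$. ∎

### 3.3 From projections to costs and gains

From now on, $\tau\in(0,\tau_c)$ is constant and $\Delta$ is arbitrary. Give each agent a finite chain of closed convex cones $K_i^0\supset K_i^1\supset\cdots$, with projections $P_i^k$. A *kick of level $k$* replaces every $x_i$ simultaneously by
$$B_i^kx_i=P_i^k\cdots P_i^0x_i .$$

A *program* of length $T$ follows (2), with finitely many kicks at distinct prescribed times in $[0,T-\tau)$. It maps the history at time $0$ to the history at time $T$. This map is Lipschitz in the supremum norm.

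Fix a unit vector $e_0$. A *cycle* is a map $\varphi\mapsto\varrho(\varphi)e_0\mathbf 1$ from histories to constant histories, with $\varrho$ continuous, that is a limit of programs uniformly on bounded sets.

**Lemma 7** If there is a cycle with $\varrho(e_0\mathbf 1)>1$, then there are costs, a gain and a solution with the three properties in Theorem 2.

**Proof** Choose a ball $\mathcal U$ of histories about $e_0\mathbf 1$, of radius $r<\frac12$, on which $1<\varrho_1\le\varrho\le\varrho_2$. Fix a program, of length $T$, that is within $r/2$ of the cycle on $\mathcal U$. Define
$$f_i(u)=\tfrac12|u|^2+p_i\sum_k\varepsilon^k\int_0^{\operatorname{dist}(u,K_i^k)}s\log(2+s)\,ds .$$
These costs have the stated properties.

If $x=R\xi$ and $\alpha=\beta/\log R$, the gradient term in the equation for $\xi_i$ is $-\beta G_i^R(\xi_i)$. As $R\to\infty$, uniformly on bounded sets,
$$G_i^R(u)=\frac{\nabla f_i(Ru)}{p_iR\log R}\longrightarrow G_i(u)=\sum_k\varepsilon^k(u-P_i^ku).$$
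All these fields are monotone and vanish at $0$.

*The flow realizes kicks.* We claim that the flow of $-G_i$ at time $\vartheta_k=\varepsilon^{-k-1/2}$ tends to $B_i^k$ as $\varepsilon\to0$, uniformly on bounded sets. Put $\vartheta_{-1}=0$, $K_i^{-1}=\mathbb R^n$, and let $B_i^{-1}$ denote the identity.

By induction, the flow from $u$ is within $o(1)$ of $z=B_i^{k-1}u\in K_i^{k-1}$ at time $\vartheta_{k-1}$. The curve
$$t\mapsto P_i^kz+\exp\big(-\varepsilon^k(t-\vartheta_{k-1})\big)(z-P_i^kz)$$
is the flow of term $k$ alone. It stays in $K_i^{k-1}$, where the earlier terms vanish. The later terms are $O(\varepsilon^{k+1})$ along it. By monotonicity they add an error $O(\varepsilon^{1/2})$ up to time $\vartheta_k$. Since $\varepsilon^k(\vartheta_k-\vartheta_{k-1})\to\infty$, the claim follows.

*Pulses realize the program.* Replace a kick of level $k$ at time $t$ by a smooth nonnegative pulse on $[t,t+\sigma]$ with integral $\vartheta_k$. Let $\beta$ be the sum of the pulses.

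For histories in $\mathcal U$, the programmed solution and the rescaled solution of (1) stay in a ball independent of $\varepsilon,\sigma,R$ up to time $T$. This is because neither kicks nor gradient terms increase the norm.

Choose $\varepsilon$ small, then $\sigma$ small and $R_0$ large. For all $R\ge R_0$, monotonicity shows that each pulse reproduces its kick with an arbitrarily small error. Kicks are nonexpansive. So outside the pulses, the distance $E(t)$ between the two solutions satisfies
$$E(t)\le o(1)+\|L\|\int_0^tE .$$
The pulses contribute $O(\sigma)$ to this integral. By Gronwall's inequality, the final histories can be made to differ by less than $r/2$, uniformly on $\mathcal U$ and for $R\ge R_0$.

*Iteration.* Start from the history $R_0e_0\mathbf 1$. Suppose the history at time $jT$ lies in $R_j\mathcal U$. Set
$$\alpha(t)=\beta(t-jT)/\log R_j\qquad\text{on }[jT,(j+1)T].$$
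The next history lies in $R_{j+1}\mathcal U$ for some $R_{j+1}\in[\varrho_1R_j,\varrho_2R_j]$. Thus $\|x(jT)\|\ge\frac12R_0\varrho_1^j$. Since $\log R_j$ has order $j+1$, the gain is $O(1/t)$ and has infinite integral. ∎

To build cycles, we use waiting. By Lemma 1, appending a long wait to a program replaces its output, in the limit, by consensus at its final mean. A further kick of level $k$ and another wait then act on the consensus value by
$$A^ku=\sum_ip_iB_i^ku .$$
These limit maps are Lipschitz, so their compositions are again limits of programs.

We also use a basic property of the projection $P$ onto a closed convex cone $K$:
$$Pu\cdot v\ge u\cdot v\qquad(v\in K). \tag{12}$$

**Lemma 8** The iterates of $A^k$ converge, uniformly on bounded sets, to a nonexpansive map $Q^k$ with values in $\bigcap_iK_i^k$. For every $v$ in this intersection, $Q^ku\cdot v\ge u\cdot v$.

**Proof** A projection onto a cone satisfies $|Pu|^2=|u|^2-|u-Pu|^2$. Hence
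$$|A^ku|^2\le|u|^2-\frac1{k+1}\sum_ip_i\operatorname{dist}^2(u,K_i^k).$$
So each orbit has a cluster point in the intersection, and $A^k$ fixes that point. Since $A^k$ is nonexpansive, the orbit converges to it. Equicontinuity makes the convergence uniform on bounded sets. The last assertion follows from (12). ∎

### 3.4 The upper bounds

By (3) and Lemma 7, it suffices to construct a cycle with $\varrho(e_0\mathbf 1)>1$ for every $\tau<\tau_c$ above the claimed bound.

**Proof for $n=1$** Let $\tau\Delta>\pi/2$. Give one agent $i$ of degree $\Delta$ the cone $\mathbb R$, and give the others $\{0\}$. Start from the history $\mathbf 1$ and kick at times $0,\sigma,2\sigma,\dots$

As $\sigma\to0$, the other agents tend to zero on bounded time intervals. Agent $i$ tends to the function $z$ with $z=1$ on $[0,\tau]$ and $\dot z(t)=-\Delta z(t-\tau)$ afterwards. The Laplace transform of $z$ is $1/(s+\Delta\exp(-s\tau))$. It has a pole in the open right half-plane, so $z$ is unbounded.

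Some program therefore leaves a mean $\mu$ with $|\mu|>1$. The program is linear. Running it twice, with a wait after each run, gives a cycle with $\varrho(\mathbf 1)=\mu^2>1$. ∎

**The construction for $n=2,3$.** Fix $0<\theta<\pi/4$ and a large integer $m$. Put
$$e_j=\big(\cos(j\theta/m),\ \sin(j\theta/m)\big),\qquad \mu=\cos^m(\theta/m).$$
Note that $\mu\to1$ as $m\to\infty$. For $0\le j\le k\le2m$, let $\Sigma(j,k)$ be the planar cone generated by $e_j$ and $e_k$. The cosine addition formula gives
$$\begin{aligned}u\cdot e_{j+1}&\ge\cos(\theta/m)\,u\cdot e_j&&\text{for }u\in\Sigma(j,2m),\\ u\cdot e_{j-1}&\ge\cos(\theta/m)\,u\cdot e_j&&\text{for }u\in\Sigma(0,j).\end{aligned} \tag{13}$$

For $n=3$, split the agents into two nonempty sets $S$ and $S'$. For $n=2$, first set aside one agent $o$, and split the rest into $S$ and $S'$.

*Return levels.* For $0\le k\le2m$, put $C^k=\Sigma(0,2m-k)$.

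- If $n=2$, agent $o$ has the cone $C^k$, and the others have $\mathbb R^2$.
- If $n=3$, fix $\eta>0$. The cones are $\{(u,s)\in\mathbb R^2\times\mathbb R:\pm s\ge\eta\operatorname{dist}(u,C^k)\}$, with the plus sign on $S$ and the minus sign on $S'$.

Identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$. In both cases $\bigcap_iK_i^k=C^k$. By Lemma 8 and (13), the map $Q=Q^{2m}\cdots Q^0$ takes values in $\mathbb R_+e_0$, and
$$Qu\cdot e_0\ge\mu^2\,u\cdot e_{2m}. \tag{14}$$

*Forward levels.* Append three groups of levels. An agent that is not mentioned repeats its previous cone.

1. The agents of $S$ receive $\Sigma(0,2m),\Sigma(1,2m),\dots,\Sigma(m,2m)$.
2. The agents of $S'$ receive $\Sigma(0,2m),\Sigma(1,2m),\dots,\Sigma(2m,2m)$.
3. The agents of $S$ receive $\Sigma(m+1,2m),\dots,\Sigma(2m,2m)$.

For $n=3$, tilt these sectors by the map $u\mapsto(u,\pm\eta u^{(2)})$, with the same signs as before. On each sector, $u^{(2)}=\operatorname{dist}(u,C^{2m})$. So the tilted sectors lie in the last return cone, and all chains are nested.

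*The cycle.* Kick at times $0,\tau,2\tau$, using the last level of groups 1, 2, 3 respectively. Wait for consensus and apply $Q$. This is a cycle. By (14), it is enough to estimate $\bar x\cdot e_{2m}$ after the third kick, starting from the history $e_0\mathbf 1$.

For $n=3$, we compute this number in the limit $\eta\to0$, with $m$ fixed. The return cones converge to half-spaces containing the plane, and the tilted sectors converge to the flat ones. The projections converge with them, so the limiting three-kick computation is planar. Inequality (14) holds for every $\eta>0$. A strict gain in the limit therefore persists for small $\eta>0$.

The first kick moves $S$ to $\mu e_m$. Nothing moves during $(0,\tau)$, because the history is in consensus. The second kick moves $S'$ to $\mu^2e_{2m}$, overtaking $S$. Define
$$\kappa_i=\sum_{j\notin S}a_{ij}\quad(i\in S),\qquad \kappa_i=\sum_{j\in S}a_{ij}\quad(i\notin S).$$
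Since $p^{\mathrm T}L=0$, the flows across the cut agree:
$$W:=\sum_{i\in S}p_i\kappa_i=\sum_{i\notin S}p_i\kappa_i .$$

During $(\tau,2\tau)$, agent $i$ moves by $-\tau\kappa_i(\mu e_m-e_0)$ if $i\in S$, and by $+\tau\kappa_i(\mu e_m-e_0)$ otherwise. Call the resulting position $z_i$.

By (12) and (13), the third kick leaves $x_i\cdot e_{2m}$ at least as large as the middle entry below.

| Agent | Lower bound | Limit as $m\to\infty$ |
|---|---|---|
| $i\in S$ | $\mu\,z_i\cdot e_m$ | $1-\tau\kappa_i(1-\cos\theta)$ |
| $i\in S'$ | $z_i\cdot e_{2m}$ | $1+\tau\kappa_i(\cos\theta-\cos2\theta)$ |
| $o$ | $\cos2\theta\;z_o\cdot e_0$ | $\cos2\theta\,[1-\tau\kappa_o(1-\cos\theta)]$ |

**Proof of Theorem 2** For $n=3$ there is no agent $o$, and $W>0$ by strong connectivity. The $p$-weighted sum of the last column is
$$1+2\tau W\cos\theta\,(1-\cos\theta)>1 .$$
Choose $m$ large and then $\eta$ small. By (14), $\varrho(e_0\mathbf 1)>1$, and Lemma 7 applies. Padding with zero coordinates covers $n>3$. In particular, $d_n^*=0$ for $n\ge3$. ∎

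**Proof for $n=2$** The weighted sum is now
$$1+\theta^2\big[\tau(W-2p_o\kappa_o)-2p_o\big]+O(\theta^4). \tag{15}$$
Choose $o$ with $p_o=p_{\min}$. If $p_ol_{oo}>\bar\Delta/8$, the scalar bound already gives
$$d_2^*\le\frac{\pi}{2\Delta}<\frac{16p_o}{\bar\Delta}.$$

Otherwise, put each agent other than $o$ in $S$ independently with probability $\frac12$. The flows into and out of $o$ both equal $p_ol_{oo}$. Therefore
$$\mathbb EW=\tfrac14(\bar\Delta-2p_ol_{oo})+\tfrac12p_ol_{oo}=\tfrac14\bar\Delta,\qquad \mathbb E\kappa_o=\tfrac12l_{oo}.$$
So some $S$ has $W-2p_o\kappa_o\ge\bar\Delta/8$. For $\tau>16p_o/\bar\Delta$, the bracket in (15) is positive. Choose $\theta$ small and then $m$ large, and apply (14) and Lemma 7. This completes the proof of Theorem 1. ∎

## 4 Examples and application

In this section all weights are $0$ or $1$. Then $\bar\Delta\ge1$, and Cauchy–Schwarz along a path gives $\mathcal R\le2N/p_{\min}$. Hence, on every strongly connected digraph,
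$$\frac{c\,p_{\min}}{N\Delta^2}\le d_2^*\le16\,p_{\min}.$$
The controller divides by $p_i$ to cancel the imbalance. In the plane, the smallest $p_i$ nevertheless determines the margin, up to a factor polynomial in $N$.

The bounds match in order on the following three families.

- **Complete graphs.** Here $\mathcal R=2$ and $\Delta=\bar\Delta=N-1$.
- **Regular expanders.** Take an undirected $k$-regular graph with $\lambda_2(L)\ge\gamma k$, where $\gamma>0$ is fixed. Then $\mathcal R\le2N/(\gamma k)$.
- **An unbalanced chain.** For $N\ge3$, let $a_{i,i+1}=1$ for $i<N$ and $a_{i1}=1$ for $i>1$, with all other weights zero. Then $\Delta=2$, $p_i=2^{-i}$ for $i<N$, and $p_N=2^{1-N}$. Every agent other than agent $1$ listens to agent $1$, so $\mathcal R\le8/p_{\min}$.

| Graph | $d_1^*$ | $d_2^*$ | $d_n^*$, $n\ge3$ |
|---|---|---|---|
| Complete | $\Theta(1/N)$ | $\Theta(1/N^2)$ | $0$ |
| $k$-regular expander | $\Theta(1/k)$ | $\Theta(1/(kN))$ | $0$ |
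| Unbalanced chain | $\Theta(1)$ | $\Theta(2^{-N})$ | $0$ |

The costs simulated in [1] are sums of functions of single coordinates. For such costs, (1) splits into scalar systems, so every delay bound below $d_1^*$ is safe in every dimension. Experiments with separable costs therefore cannot reveal the dependence on dimension.

## 5 Conclusion

For controller (1) under Assumptions 1–3, the worst-case delay margin is positive exactly when $n\le2$. It has order $1/\Delta$ on the line, and lies between $c/(\Delta^2\mathcal R)$ and $16p_{\min}/\bar\Delta$ in the plane. From dimension three on, any global convergence theorem that allows a positive delay needs a further restriction on the costs or on the gain.

The divergent solutions use pulsed gains, so we do not claim the upper bounds for monotone gains. The planar bounds also do not match on every graph. On an undirected path they give $c/N^2\le d_2^*\le C/N$, and the exact order there remains open.
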